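\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}

\begin{document}

\title{The Age-Memory Trade-off in Memoryless Read-Copy-Update:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Read-Copy-Update (RCU) keeps a superseded copy of a data item for as
long as some reader holds it, so fresher data costs more memory.
Ramani, Chen and Yates quantified this cost in steady state for Poisson
writes, Poisson read requests and exponential read times. Their theorem
consists of a series for the mean number of copies, two upper bounds on
that mean, and a formula for the average age. This paper gives a short
analysis of the same model that counts copies through the reads in
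progress. The two bounds and the age formula are proved as stated. The
series, however, is not the mean: it is strictly too large for all
positive rates. It is replaced by an exact formula with a single sum.
\end{abstract}

\section{Introduction}
When the threads of a real-time application share a data item, its
readers want a recent value and cannot afford to wait for the writer.
Read-Copy-Update (RCU) \cite{McKenney} meets both needs by letting
several versions of the item coexist. On a device with little memory,
it matters how many versions there are, and how that number grows as
the writer speeds up.

Storage cost was weighed against obsolescence for multiversion
databases in \cite{Merchant}, and the freshness of data under RCU was
studied in \cite{LockLess}. The work closest to ours is that of Ramani,
Chen and Yates \cite{RCY}, who introduced the memoryless RCU model and
stated a theorem on its mean memory footprint and average age. Their
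proof asks, for each past update, whether it is still in memory. The
answer is computed from a convolution, several integrals against a
gamma density, and a Taylor expansion. We know of no other proof and of
no earlier correction.

We start instead from the reads in progress. Two consecutive such reads
hold different copies exactly when a publication falls between their
arrivals, and this event is a race between two exponential random
variables. For the memoryless model in steady state, this observation
leads to 1)~an exact formula for the mean footprint, and 2)~a short
proof of both upper bounds of \cite{RCY}. We also recover the age
formula. The remaining assertion, the equality in
\cite[Theorem~1(a)]{RCY}, \emph{cannot be proved as printed, because it
is false}. We show that it holds with ``$=$'' replaced by ``$<$''.

The race argument comes from the theory of random partitions.
Exponential sample points separated by an independent Poisson process
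form the partition described by the Ewens sampling formula; see Gnedin
and Pitman \cite{GP}. Pitman and Yakubovich showed that the numbers of
separating points between consecutive sample points are independent
geometric random variables; see \cite{PY17} and
\cite[(1.11)--(1.12), Lemma~2.2]{PY18}. Our contribution is to find
this structure in RCU and to compare the resulting formula with the
series of \cite{RCY}. The little that we need from that theory is
proved below.

\subsection{Read-Copy-Update (RCU) Overview}
An RCU writer prepares a new copy of the item and then \emph{publishes}
it, making it the current copy. A reader locks whichever copy is
current when its request arrives, and stays with that copy until it
finishes. In the version of RCU considered in \cite{RCY} and here, a
superseded copy is reclaimed as soon as it carries no lock.

\section{System Model and Main Results}
We use the \emph{memoryless RCU model} of \cite{RCY}, with rates
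$\alpha,\lambda,\mu>0$. Writes run back to back and take independent
exponential $(\alpha)$ times, so publications form a rate $\alpha$
Poisson process. Each update is time-stamped when its write begins,
that is, at the preceding publication. Read requests form a rate
$\lambda$ Poisson process, and the read times are i.i.d.\ exponential
$(\mu)$. Publications, requests and read times are mutually
independent. The system is in steady state, meaning that these
processes run on the whole time axis.

An update is \emph{active} if it is current or if some reader holds
it.\footnote{This is the count used in the proof in \cite{RCY}. A
footnote there calls an update active only if it is being read. That
count is at most $N$, so \eqref{eq:strict} rules out the printed
equality for it too.} We write $N$ for the number of active updates at
a fixed time, and $\Delta$ for the age of the current update, which is
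the time elapsed since its time-stamp.

\subsection{Main Results}
Define
\begin{equation}
\theta=\frac{\alpha}{\mu},\qquad q=\frac{\alpha}{\alpha+\mu},\qquad
b_k=\frac{\lambda q^k}{\mu}\quad(k\ge0),
\end{equation}
and let $J_k$ denote a Poisson $(b_k)$ random variable.

\begin{theorem}\label{thm:main}
In the steady-state memoryless RCU model, the following hold for all
$\alpha,\lambda,\mu>0$.
\begin{enumerate}
\item[(a)] The mean number of active updates is
\begin{equation}\label{eq:exact}
\E[N]=1+\sum_{j=1}^\infty\frac{\alpha}{\alpha+j\mu}\Prob[J_0\ge j].
\end{equation}
\item[(b)] This mean obeys the bounds
\begin{align}
\E[N]&<1+\sum_{k=1}^\infty\sum_{j=0}^\infty
\frac{b_k^je^{-b_k}}{j!}\,\frac{j}{\theta+j}\label{eq:strict}\\
&\le1+\sum_{k=1}^\infty\frac{q^k}{q^k+\alpha/\lambda}\label{eq:ub1}\\
&\le1+\lambda/\mu.\label{eq:ub2}
\end{align}
\item[(c)] The current update has average age $\E[\Delta]=2/\alpha$.
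\end{enumerate}
\end{theorem}

The right side of \eqref{eq:strict} is the value assigned to $\E[N]$ in
\cite[Theorem~1(a)]{RCY}, and \eqref{eq:exact} is its replacement. The
bounds \eqref{eq:ub1} and \eqref{eq:ub2} are part~(b) of that theorem,
and part~(c) is unchanged.

\section{Proof of Theorem~\ref{thm:main}}
We observe the system at time $0$ and say that an event at time $-s$
has \emph{lag} $s$. Two textbook facts about Poisson processes are used
\cite{Kingman}. First, keeping a point at $s$ with probability $p(s)$,
independently of the other points, gives a Poisson process whose
intensity is multiplied by $p(s)$. Second, a Poisson process with
intensity $bf(s)$, where $f$ is a probability density, consists of a
Poisson $(b)$ number of i.i.d.\ points with density $f$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
A request with lag $s$ is unfinished with probability $e^{-\mu s}$. The
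lags of the unfinished reads therefore form a Poisson process with
intensity $\lambda e^{-\mu s}=b_0\cdot\mu e^{-\mu s}$. So there are a
Poisson $(b_0)$ number $J_0$ of them, and given $J_0$ their lags are
i.i.d.\ exponential $(\mu)$. They are independent of the publications.

Given $J_0=n$, sort these lags as $A_1>\dots>A_n$ and put $A_{n+1}=0$.
Let $I_j$ indicate that some publication has its lag in the gap
$(A_{j+1},A_j)$; see Fig.~\ref{fig:gaps}. Count the current update, and
then visit the unfinished reads from newest to oldest. The read with
lag $A_j$ holds an update not yet counted exactly when $I_j=1$. Thus
\begin{equation}\label{eq:count}
N=1+I_1+\dots+I_n.
\end{equation}

Exactly $j$ of the lags exceed $A_{j+1}$. By memorylessness, the gap
length $A_j-A_{j+1}$ is the minimum of $j$ independent exponential
$(\mu)$ random variables, so it is exponential $(j\mu)$. The distance
from $A_{j+1}$ to the next larger publication lag is exponential
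$(\alpha)$ and independent of the reads. It is shorter than the gap
with probability $\alpha/(\alpha+j\mu)$. Hence
\begin{equation}\label{eq:cond}
\E[N\mid J_0]=1+\sum_{j=1}^{J_0}\frac{\alpha}{\alpha+j\mu}
=1+\sum_{j=1}^{J_0}\frac{\theta}{\theta+j},
\end{equation}
and taking expectations gives \eqref{eq:exact}.\hfill$\square$

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.8cm,font=\footnotesize]
\draw (0,0)--(8.2,0);
\draw[thick] (8.2,-0.2)--(8.2,0.2);
\node[below] at (8.2,-0.15) {now};
\foreach \x in {0.4,2.2,3.2,6.2}
  \node at (\x,0.16) {$\blacktriangledown$};
\foreach \x/\j in {1.2/1,4.0/2,5.2/3,7.0/4}{
  \draw[dotted] (\x,0)--(\x,0.9);
  \draw[fill=white] (\x,0) circle (2.5pt);
  \node[below] at (\x,-0.1) {$-A_{\j}$};}
\node at (2.6,0.7) {$I_1=1$};
\node at (4.6,0.7) {$I_2=0$};
\node at (6.1,0.7) {$I_3=1$};
\node at (7.6,0.7) {$I_4=0$};
\end{tikzpicture}
\caption{Arrival times of four unfinished reads (circles), and
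publications (triangles). Two gaps contain a publication, so $N=3$.}
\label{fig:gaps}
\end{figure}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
By \eqref{eq:cond}, $\E[N]-1$ is the mean of
$\sum_{j=1}^{J_0}\theta/(\theta+j)$, which depends only on the law of
$J_0$. We may therefore take each $J_k$ to be the number of points in
$[0,b_k]$ of a single unit-rate Poisson process. Then
$J_0\ge J_1\ge\cdots$, and almost surely the sequence reaches $0$. The
increment $J_{k-1}-J_k$ is independent of $J_k$ and has mean
$b_{k-1}-b_k=b_k/\theta$.

Split the sum into the blocks $J_k<j\le J_{k-1}$, and bound each term
by the first term of its block:
\begin{equation}\label{eq:blocks}
\sum_{j=1}^{J_0}\frac{\theta}{\theta+j}
\le\sum_{k=1}^\infty\frac{\theta\,(J_{k-1}-J_k)}{\theta+J_k+1}.
\end{equation}
The left side has finite mean, and the inequality is strict on the
event $J_0-J_1\ge2$, which has positive probability. Consequently
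\begin{equation}
\E[N]-1<\sum_{k=1}^\infty\E\Bigl[\frac{b_k}{\theta+J_k+1}\Bigr]
=\sum_{k=1}^\infty\E\Bigl[\frac{J_k}{\theta+J_k}\Bigr],
\end{equation}
where the equality uses $b_k\Prob[J_k=j-1]=j\Prob[J_k=j]$. This is
\eqref{eq:strict}.

The last step is the same as in \cite{RCY}. Jensen's inequality for the
concave function $x/(\theta+x)$ gives
\begin{equation}
\E\Bigl[\frac{J_k}{\theta+J_k}\Bigr]\le\frac{b_k}{\theta+b_k}
=\frac{q^k}{q^k+\alpha/\lambda}\le\frac{\lambda}{\alpha}\,q^k.
\end{equation}
Summing over $k$, with $\sum_{k\ge1}q^k=\alpha/\mu$, proves
\eqref{eq:ub1} and \eqref{eq:ub2}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(c)}
The current update was time-stamped at the second most recent
publication. So $\Delta$ is the second point of the rate $\alpha$
Poisson process of publication lags, and $\E[\Delta]=2/\alpha$. Since
the publication process is ergodic, this is almost surely the long-run
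time average of the age as well.\hfill$\square$

\section{Numerical Evaluation and Discussion}
For $\alpha=\lambda=\mu$, formula \eqref{eq:exact} gives
$\E[N]\approx1.429$. The right sides of \eqref{eq:strict},
\eqref{eq:ub1} and \eqref{eq:ub2} are approximately $1.450$, $1.764$
and $2$.

The discrepancy between the first two numbers comes from equation~(8)
of \cite{RCY}. There, $m$ readers of a past update finish at i.i.d.\
times $Y_1,\dots,Y_m$, measured from the moment that update was
superseded, and $L$ is the time from that moment to the observation.
The probability that all of them have finished is taken to be
$\Prob[Y_1\le L]^m$. But $L$ is random and is shared by all $m$
readers, so the probability is really
\begin{equation}
\E\bigl[\Prob[Y_1\le L\mid L]^m\bigr],
\end{equation}
which is strictly larger for $m\ge2$. As a check, the Appendix follows
the update-by-update approach with this dependence retained, and
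arrives at \eqref{eq:exact} again.

The exact formula also displays the trade-off directly. Substituting
$\alpha=2/\E[\Delta]$ in \eqref{eq:exact} yields
\begin{equation}
\E[N]=1+\sum_{j=1}^\infty\frac{\Prob[J_0\ge j]}{1+j\mu\E[\Delta]/2}.
\end{equation}
For fixed $\lambda$ and $\mu$, the numerators do not depend on the
write rate. The mean footprint thus increases strictly as the average
age falls. By monotone convergence it tends to
$1+\E[J_0]=1+\lambda/\mu$ as $\alpha\to\infty$, so \eqref{eq:ub2} is
the best bound that does not involve $\alpha$.

\section{Conclusion}
In the steady-state memoryless RCU model, each superseded copy in
memory corresponds to one gap, ending at the next unfinished read or at
the present, that contains a publication. Counting these gaps gives the
mean footprint exactly. The series of \cite{RCY} overestimates this
mean, while the bounds and the age formula of that paper stand. In
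particular, its central conclusion is correct: however fast the writer
runs, the mean number of active updates is at most $1+\lambda/\mu$.

\begin{thebibliography}{9}
\bibitem{McKenney}
P.~E. McKenney and J.~D. Slingwine, ``Read-copy update: Using execution
history to solve concurrency problems,'' in \emph{Parallel and
Distributed Computing and Systems}, 1998, pp. 509--518.

\bibitem{Merchant}
A.~Merchant, K.-L. Wu, P.~S. Yu, and M.-S. Chen, ``Performance analysis
of dynamic finite versioning schemes: Storage cost vs.\ obsolescence,''
\emph{IEEE Trans. Knowl. Data Eng.}, vol.~8, no.~6, 1996.

\bibitem{LockLess}
V.~Ramani, J.~Chen, and R.~D. Yates, ``Lock-based or lock-less: Which
is fresh?'' arXiv:2304.11683, 2023.

\bibitem{RCY}
V.~Ramani, J.~Chen, and R.~D. Yates, ``Age-memory trade-off in
Read-Copy-Update,'' arXiv:2402.06860, 2024.

\bibitem{GP}
A.~Gnedin and J.~Pitman, ``Regenerative composition structures,''
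\emph{Ann. Probab.}, vol.~33, no.~2, pp. 445--479, 2005.

\bibitem{PY17}
J.~Pitman and Y.~Yakubovich, ``Extremes and gaps in sampling from a GEM
random discrete distribution,'' \emph{Electron. J. Probab.}, vol.~22,
2017.

\bibitem{PY18}
J.~Pitman and Y.~Yakubovich, ``Gaps and interleaving of point processes
in sampling from a residual allocation model,'' arXiv:1804.10248, 2018.

\bibitem{Kingman}
J.~F.~C. Kingman, \emph{Poisson Processes}. Oxford: Clarendon Press,
1993.
\end{thebibliography}

\appendix
This second derivation of \eqref{eq:exact} is not needed for
Theorem~\ref{thm:main}. It shows what the series of \cite{RCY} actually
computes.

Let $T_1<T_2<\cdots$ be the publication lags. The $k$th most recently
superseded update was current at lags in $(T_k,T_k+W)$, where $W$ is
exponential $(\alpha)$ and independent of $T_k$. Given the
publications, the number of its unfinished reads is Poisson with mean
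$B_k(1-e^{-\mu W})$, where $B_k=b_0e^{-\mu T_k}$. It is therefore
active with probability $\E[g(B_k)]$, where
\begin{equation}
g(b)=1-\E\bigl[e^{-b(1-e^{-\mu W})}\bigr].
\end{equation}
If $J$ is Poisson $(b)$ and independent of $W$, its generating function
gives
\begin{equation}
g(b)=1-\E\bigl[e^{-\mu WJ}\bigr]=\E\Bigl[\frac{J}{\theta+J}\Bigr].
\end{equation}
Since $\E[B_k]=b_k$, the right side of \eqref{eq:strict} is
$1+\sum_k g(\E[B_k])$, whereas the true mean is $1+\sum_k\E[g(B_k)]$.
The points $T_k$ have intensity $\alpha$, so
\begin{align}
\sum_{k=1}^\infty\E[g(B_k)]
&=\alpha\int_0^\infty g(b_0e^{-\mu s})\,ds
=\theta\int_0^{b_0}\frac{g(b)}{b}\,db\notag\\
&=\sum_{j=1}^\infty\frac{\theta}{\theta+j}
\int_0^{b_0}\frac{b^{j-1}e^{-b}}{(j-1)!}\,db.
\end{align}
The last integral equals $\Prob[J_0\ge j]$, in agreement with
\eqref{eq:exact}.

\end{document}
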